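\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Short stability analysis of a heuristic ADP control design]{A short and corrected stability analysis of a heuristic approximate dynamic programming control design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the theorem of Sokolov, Kozma, Werbos and Werbos that the weight errors of Action-Dependent Heuristic Dynamic Programming (ADHDP), with all layers adapted, are uniformly ultimately bounded (UUB) under two conditions on the learning rates. The original proof uses a priori bounds on the weights which are absent from the statement. With these bounds, we obtain the theorem and its Lyapunov inequality from one identity in place of four lemmas. Without them the theorem is false: for every discount factor below one, the weights can diverge exponentially from arbitrarily small initial errors while all the stated hypotheses hold. We also prove that the UUB property does hold without a priori bounds, under the same learning-rate conditions, once a leakage term is added to the learning rule.
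\end{abstract}

\maketitle

\section{Introduction}

Adaptive Dynamic Programming (ADP) treats sequential decision problems by learning an approximate cost-to-go together with a control policy. In the action-dependent heuristic design (ADHDP), a critic network and an action network are trained on line, and no model of the plant is needed (White \& Sofge, 1992; Si \& Wang, 2001). A basic question is whether the weights stay bounded during training. For several other critic designs they need not (Baird, 1995; Tsitsiklis \& Van Roy, 1997; Werbos, 1998; Fairbank \& Alonso, 2012).

A Lyapunov analysis of ADHDP with fixed hidden layers was given in (Liu, Sun, Si, Guo \& Mei, 2012). It was extended to the adaptation of all layers in (Sokolov, Kozma, Werbos \& Werbos, 2013), whose main theorem asserts that the weight errors are uniformly ultimately bounded (UUB). That proof estimates each of the four layers in a separate lemma, collects the terms, and appeals to a general UUB criterion. Later studies of related designs keep this layer-by-layer scheme (Yao, Si, Wu \& Yao, 2021; Li \& van Kampen, 2025). We know of no shorter proof in the literature.

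Our aim is to simplify this proof, and here two statements must be kept apart. The theorem \emph{as printed} assumes that the optimal weights are bounded. Its \emph{proof}, when defining the constant $M$, assumes in addition that the adapted weights are bounded for all time. We do not prove the printed statement, because it is false, as two explicit examples show. We give a short proof of the theorem, and of the Lyapunov inequality behind it, under a subset of the hypotheses which the original proof uses. Since the additional hypothesis already contains the boundedness of the weights, we also prove a version that is free of it, for a learning rule with leakage.

The Lyapunov function and the learning-rate conditions below are those of (Sokolov et al., 2013). Expanding the squared error after a gradient step is the standard device of adaptive filtering, and it underlies their lemmas as well. The saving comes from using the learning-rate conditions before estimating any cross term. Leakage is the $\sigma$-modification of robust adaptive control (Ioannou \& Kokotovic, 1984).

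Sections 2 and 3 describe the networks and their training. Section 4 contains the stability results and their proofs. The two counterexamples are worked out in Section 5, and Section 6 summarizes the consequences.

\section{Foundations of ADHDP control}

\subsection{Basic definitions}

The plant is
\begin{equation}\label{plant}
x(t+1)=f(x(t),u(t)),\qquad x(t)\in\mathbb{R}^m,\quad u(t)\in\mathbb{R}^n .
\end{equation}
The discount factor satisfies $0<\alpha\le 1$. The reinforcement signal $r(t)=r(x(t),u(t))$ is semidefinite and bounded, $|r|\le\overline r$. We use the inner product $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and its norm. We write $\Delta h(t)=h(t+1)-h(t)$, and we omit the time argument when it equals $t$.

\subsection{Action and critic networks}

Each network has one hidden layer, on which the transfer function
\begin{equation}\label{psi}
\psi(s)=\frac{1-e^{-s}}{1+e^{-s}}=\frac{\sinh s}{1+\cosh s},\qquad
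\psi'(s)=\frac{1-\psi^2(s)}{2}=\frac{1}{1+\cosh s}
\end{equation}
acts componentwise. We number the weight matrices of (Sokolov et al., 2013) in the order of their four lemmas:
\[
w_1=\hat w_c^{(2)},\qquad w_2=\hat w_a^{(2)},\qquad w_3=\hat w_c^{(1)},\qquad w_4=\hat w_a^{(1)} .
\]
The action network computes the control $u$, and the critic network computes the scalar $\hat J$, as follows:
\[
\phi_a=\psi(w_4x),\quad u=w_2\phi_a,\qquad
y=\begin{pmatrix}x\\u\end{pmatrix},\quad \phi_c=\psi(w_3y),\quad \hat J=w_1\phi_c .
\]
The critic has $N$ hidden nodes, so $\|\phi_c\|^2\le N$. We put $w=(w_1,\dots,w_4)$ and $\|w\|^2=\sum_i\|w_i\|^2$.

\section{The gradient-descent algorithm}

Let $g_i=\partial\hat J/\partial w_i$, with $x$ held fixed. The chain rule gives
\begin{equation}\label{grad}
g_1=\phi_c^T,\qquad g_2=(w_1C)^T\phi_a^T,\qquad g_3=ay^T,\qquad g_4=(w_1CD^T)^Tx^T,
\end{equation}
where
\begin{gather*}
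a_i=\tfrac12(1-\phi_{c_i}^2)(w_1)_i,\qquad
C_{ij}=\tfrac12(1-\phi_{c_i}^2)(w_3)_{i,m+j},\\
D_{ij}=\tfrac12(1-\phi_{a_i}^2)(w_2)_{ji}.
\end{gather*}
Each of $g_2,g_3,g_4$ is a column times a row, so its norm is the product of their norms.

The prediction error of the critic is
\[
e(t)=\alpha\hat J(t)+r(t)-\hat J(t-1),
\]
where the stored value $\hat J(t-1)$ is not differentiated. The prediction error of the action network is $\hat J(t)$. As in the original stability analysis, each network makes one gradient step on half its squared error at each time instant. With learning rates $l_c,l_a>0$, this reads
\begin{equation}\label{update}
\Delta w_i=-\alpha l_c\,e\,g_i\quad(i=1,3),\qquad
\Delta w_i=-l_a\hat J g_i\quad(i=2,4).
\end{equation}
A \emph{run} is a solution of (\ref{plant}) and (\ref{update}) for $t\ge0$. It is determined by $x(0)$, $w(0)$ and $\hat J(-1)$.

\section{Lyapunov analysis of ADHDP}

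\subsection{Basics of the stability problem}

Let $w^*$ denote optimal weights, that is, constant weights for which the magnitudes of the two prediction errors are minimal. Let $\tilde w=w-w^*$.

\begin{assumption}\label{A1}
The optimal weights satisfy $\|w^*\|\le w^{max}$.
\end{assumption}

\begin{defin}\label{UUB}
A family of runs is UUB with ultimate bound $b$ if for every $R>0$ there is $T$ with the following property. For every run in the family and every $t_0$ such that $\|\tilde w(t_0)\|\le R$ and $|\hat J(t_0-1)|\le R$, we have $\|\tilde w(t)\|\le b$ for all $t\ge t_0+T$.
\end{defin}

The original definition does not mention $\hat J(t_0-1)$. We include it because it is part of the initial data. Only Theorem~\ref{leak} needs this; our other results hold with either definition.

Fix weighting factors $\gamma_2>\alpha$ and $\gamma_3>\gamma_1>0$. By (\ref{grad}), the learning-rate conditions of (Sokolov et al., 2013) are
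\begin{equation}\label{rates}
l_c<\inf_t\frac{\gamma_2-\alpha}{\alpha^2\left(\gamma_2\|g_1\|^2+\|g_3\|^2\right)},\qquad
l_a<\inf_t\frac{\gamma_3-\gamma_1}{\gamma_3\|g_2\|^2+\gamma_1\|g_4\|^2},
\end{equation}
where a zero denominator imposes no restriction. We call a run \emph{admissible} if it satisfies (\ref{rates}). This has to be a condition on the run. No learning rates satisfy it for all initial data, since $w_3=0$ gives $\|g_3\|=\frac12\|w_1\|\,\|y\|$. Clearing denominators, we get at every time of an admissible run
\begin{equation}\label{cleared}
\alpha^2l_c\Big(\|g_1\|^2+\frac{\|g_3\|^2}{\gamma_2}\Big)\le1-\frac{\alpha}{\gamma_2},\qquad
l_a\Big(\frac{\|g_2\|^2}{\gamma_1}+\frac{\|g_4\|^2}{\gamma_3}\Big)\le\frac1{\gamma_1}-\frac1{\gamma_3}.
\end{equation}
In particular, the numbers $\overline g_i=\sup_t\|g_i(t)\|$ are finite.

The printed statement (Sokolov et al., 2013, Theorem 2) says that \emph{under Assumption~\ref{A1}, the admissible runs are UUB}. Its proof introduces upper bounds on $x$, $y$, $a$, $C$ and $D$, which we shall not need, and also the following bounds.

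\begin{assumption}\label{A2}
There are constants $\overline w_1,\dots,\overline w_4$ such that, for all $t$, $\|w_1(t)\|\le\overline w_1$, $\|w_1^*\|\le\overline w_1$, and $\|\tilde w_i(t)\|\le\overline w_i$ for $i=2,3,4$.
\end{assumption}

In the original notation these constants are $\overline w_{c2}$, $\overline w_{a2}$, $\overline w_{c1}$ and $\overline w_{a1}$.

\subsection{Preliminaries}

One lemma covers all four layers. Let
\[
L=\frac1{l_c}\Big(\|\tilde w_1\|^2+\frac{\|\tilde w_3\|^2}{\gamma_2}\Big)
+\frac1{l_a}\Big(\frac{\|\tilde w_2\|^2}{\gamma_1}+\frac{\|\tilde w_4\|^2}{\gamma_3}\Big),
\qquad z_i=\langle\tilde w_i,g_i\rangle .
\]
Here $z_1=\tilde w_1\phi_c$ is the critic output error, denoted by $\zeta_c$ in the original paper.

\begin{lemma}\label{drift}
Along an admissible run,
\[
\Delta L\le-\alpha^2z_1^2+(e-\alpha z_1)^2+\frac{2\hat J^2+z_2^2}{\gamma_1}+\frac{\alpha z_3^2}{\gamma_2}+\frac{z_4^2}{\gamma_3}.
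\]
\end{lemma}

\begin{proof}
Apply the identity $\|\tilde w_i-hg_i\|^2-\|\tilde w_i\|^2=-2hz_i+h^2\|g_i\|^2$, with $h=\alpha l_ce$ for $i=1,3$ and $h=l_a\hat J$ for $i=2,4$. The resulting coefficients of $e^2$ and $\hat J^2$ in $\Delta L$ are the two left-hand sides in (\ref{cleared}). Hence
\[
\Delta L\le(e^2-2\alpha ez_1)+\frac{\hat J^2-2\hat Jz_2}{\gamma_1}
+\frac{\alpha(-e^2-2ez_3)}{\gamma_2}+\frac{-\hat J^2-2\hat Jz_4}{\gamma_3}.
\]
Complete the square in the first term, and use $-2\xi\eta\le\xi^2+\eta^2$ in the other three.
\end{proof}

\subsection{Stability of the learning dynamics}

\begin{theorem}[\textbf{Main Theorem}]\label{main}
Under Assumption~\ref{A1}, the admissible runs which satisfy Assumption~\ref{A2} with given constants are UUB, with $b^2=4\overline w_1^2+\overline w_2^2+\overline w_3^2+\overline w_4^2$. Along each of them, for $t\ge1$,
\begin{equation}\label{lyap}
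\Delta L\le-\Big(\alpha^2-\frac4{\gamma_1}\Big)z_1^2+M,
\end{equation}
where
\[
M=\Big(\frac4{\gamma_1}+4\alpha^2+2\Big)(\overline w_1\overline g_1)^2+4\overline r^2
+\frac{(\overline w_2\overline g_2)^2}{\gamma_1}
+\frac{\alpha(\overline w_3\overline g_3)^2}{\gamma_2}
+\frac{(\overline w_4\overline g_4)^2}{\gamma_3}.
\]
\end{theorem}

\begin{proof}
Since $\|\tilde w_1\|\le2\overline w_1$, we have $\|\tilde w(t)\|\le b$ for all $t$. This is the UUB property with $T=0$.

Put $q=w_1^*\phi_c$. Then $\hat J=z_1+q$ and $e-\alpha z_1=\alpha q+r-\hat J(t-1)$, so
\[
2\hat J^2\le4z_1^2+4q^2,\qquad (e-\alpha z_1)^2\le4\alpha^2q^2+4r^2+2\hat J^2(t-1).
\]
By the Cauchy--Schwarz inequality, $|q|$ and $|\hat J(t-1)|$ are at most $\overline w_1\overline g_1$, and $|z_i|\le\overline w_i\overline g_i$ for $i=2,3,4$. Substitution in Lemma~\ref{drift} gives (\ref{lyap}).
\end{proof}

\begin{remark}
Replacing each $\overline g_i$ by the product of upper bounds on its factors in (\ref{grad}) turns $M$ into the constant $M$ of (Sokolov et al., 2013). Thus (\ref{lyap}) implies their final inequality.
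\end{remark}

Section~\ref{examples} shows that Assumption~\ref{A2} cannot be deleted from Theorem~\ref{main}. It can be deleted if the learning rule is changed to
\begin{equation}\label{leaky}
\Delta w_i=-\lambda w_i-\alpha l_c\,e\,g_i\quad(i=1,3),\qquad
\Delta w_i=-\lambda w_i-l_a\hat Jg_i\quad(i=2,4).
\end{equation}
The next result is independent of Theorem~\ref{main}.

\begin{theorem}[\textbf{UUB property with leakage}]\label{leak}
Let $k=\alpha l_cN$, and let $(1-\alpha)k<\lambda\le1-\alpha k$. Put
\[
\delta=\lambda-(1-\alpha)k,\qquad K=\big(l_c(1+\gamma_2)+l_a(1+\gamma_3/\gamma_1)\big)^{1/2}.
\]
Under Assumption~\ref{A1} alone, the solutions of (\ref{plant}) and (\ref{leaky}) which satisfy (\ref{rates}) are UUB. Every $b>w^{max}+4K\overline r/(\lambda\delta)$ is an ultimate bound.
\end{theorem}

\begin{proof}
We first bound the output layer of the critic. Put $\mu=1-\lambda$ and $p=\mu-\alpha k\ge0$, so that $p+k+\delta=1$. Let $X=N\|w_1\|^2$, and note that $X\ge\hat J^2$. Expanding $\|\mu w_1-\alpha l_ce\,\phi_c^T\|^2$ and using $\|\phi_c\|^2\le N$, we get
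\[
X(t+1)\le\mu^2X-2\mu ke\hat J+k^2e^2=\mu^2(X-\hat J^2)+(\mu\hat J-ke)^2 .
\]
The number $\mu\hat J-ke=p\hat J+k\hat J(t-1)+\delta(-kr/\delta)$ is a convex combination, so
\[
(\mu\hat J-ke)^2\le p\hat J^2+k\hat J^2(t-1)+k^2\overline r^2/\delta .
\]
As is usual for systems with delay, we add the delayed term to the Lyapunov function. Let $c=k+\delta/2\le1$, $\rho=1-\delta/2$ and $V=X+c\hat J^2(t-1)$. Then $p+c=\rho$ and $k\le\rho c$. Also $\mu^2\le\mu\le\rho$, because $\delta\le\lambda$. Therefore $V(t+1)\le\rho V(t)+k^2\overline r^2/\delta$, and
\begin{equation}\label{V}
V(t_0+j)\le\rho^jV(t_0)+2k^2\overline r^2/\delta^2,\qquad j\ge0 .
\end{equation}

We now turn to the whole weight vector. Both $|e|$ and $|\hat J|$ are at most $2\sqrt{V/c}+\overline r$. By (\ref{cleared}), the gradient terms in (\ref{leaky}) have total squared norm at most $l_c(1+\gamma_2)e^2+l_a(1+\gamma_3/\gamma_1)\hat J^2$. Using (\ref{V}), $k^2\le c$ and $\delta\le1$, we obtain
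\[
\|w(t_0+j+1)\|\le\mu\|w(t_0+j)\|+\frac{4K\overline r}{\delta}+2K\rho^{j/2}\sqrt{V(t_0)/c}.
\]
Since $\mu\le\sqrt\rho$, iteration gives
\[
\|w(t_0+j)\|\le\frac{4K\overline r}{\lambda\delta}+\mu^j\|w(t_0)\|+2Kj\rho^{(j-1)/2}\sqrt{V(t_0)/c}.
\]
For initial data as in Definition~\ref{UUB}, we have $\|w(t_0)\|\le R+w^{max}$ and $V(t_0)\le N(R+w^{max})^2+R^2$. So the last two terms tend to zero as $j\to\infty$, uniformly in the solution and in $t_0$. Finally, $\|\tilde w\|\le\|w\|+w^{max}$.
\end{proof}

\subsection{Interpretation of the results}

In Theorem~\ref{main}, boundedness comes from Assumption~\ref{A2} and not from the Lyapunov function. The same is true of the original argument. It takes $\gamma_1>4/\alpha^2$ and concludes that $\Delta L<0$ whenever $z_1^2>M/(\alpha^2-4/\gamma_1)$. This case never occurs, because the bounds which define $M$ already give
\[
z_1^2\le4(\overline w_1\overline g_1)^2\le M/\alpha^2 .
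\]

Theorem~\ref{leak} assumes no bound on the adapted weights or on the state of the plant, and it allows every $\alpha\in(0,1]$. For the values $\alpha=0.9$, $l_c=0.1$, $N=6$ of the original simulations, its range is $0.054<\lambda\le0.514$. Its proof uses (\ref{rates}) only to bound the gradients, and $\|g_1\|\le\sqrt N$ always holds. Hence, if $g_2$, $g_3$ and $g_4$ are clipped to a fixed norm in (\ref{leaky}), the same proof applies to all solutions, with a different $K$.

\section{Study of two counterexamples}\label{examples}

We return to the original rule (\ref{update}). Both examples have $m=n=1$, one hidden node in each network, and
\[
x(t+1)=x(t)+u(t),\qquad x(0)=1,\qquad r=\frac{u^2}{1+u^2}.
\]
They extend to wider networks, because a hidden node whose incoming and outgoing weights are zero keeps them. The signal $r$ is bounded and semidefinite. Networks with zero weights give $u=r=\hat J=0$ at all times, so both prediction errors vanish. Thus $w^*=0$ is optimal and Assumption~\ref{A1} holds.

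Let $\gamma_2>\alpha$ and $\gamma_3>\gamma_1>0$ be arbitrary, and take any learning rates with
\begin{equation}\label{small}
l_c\le\frac14,\qquad l_c<\frac{\gamma_2-\alpha}{\alpha^2(\gamma_2+1)},\qquad
l_a<\frac{\gamma_3-\gamma_1}{\gamma_3+\gamma_1}.
\end{equation}
Then every run with $\|g_i(t)\|\le1$ for all $i$ and $t$ is admissible. For instance, (\ref{small}) holds for $\alpha=0.9$, $l_c=l_a=0.1$ and $(\gamma_1,\gamma_2,\gamma_3)=(5,2,10)$, and here $\gamma_1>4/\alpha^2$ as well.

\subsection{Stationary weights}

\begin{proposition}\label{stationary}
Let $0<\alpha\le1$. For every $R>0$, the constant weights $w_1=1$, $w_2=0$, $w_3=(0,1)$, $w_4=R$, with $\hat J(-1)=0$, form an admissible run. Hence the admissible runs are not UUB.
\end{proposition}

\begin{proof}
These weights give $u=0$, $x=1$ and $\phi_c=0$. So $\hat J=r=e=0$, and no weight moves. The gradients $g_1=0$, $g_2=\psi(R)/2$, $g_3=(1/2,0)$ and $g_4=0$ have norm at most $1$. For any choice of $w^*$ in Assumption~\ref{A1}, we have $\|\tilde w(t)\|\ge R-w^{max}$ for all $t$, and $R$ is arbitrary.
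\end{proof}

\subsection{Divergent weights}

Proposition~\ref{stationary} leaves open that each admissible run is bounded, or at least each one which starts near $w^*$. This fails too.

\begin{proposition}\label{divergent}
Let $0<\alpha<1$, $0<v_0\le2$ and $s_0>0$. The run with
\[
w_1(0)=v_0,\qquad w_3(0)=(s_0,0),\qquad w_2(0)=w_4(0)=0,\qquad \hat J(-1)=\hat J(0)
\]
is admissible, and it has $x\equiv1$ and $u\equiv0$. Along it, $w_1(t)$, $\hat J(t)$ and $|e(t)|$ tend to infinity exponentially fast.
\end{proposition}

\begin{proof}
When $w_2=w_4=0$, we have $g_2=g_4=0$. So the action weights stay zero, $u=r=0$, $y=(1,0)^T$, and the second entry of $w_3$ stays zero. Write $w_1(t)=v_t$, $w_3(t)=(s_t,0)$, $J_t=\hat J(t)$ and $d_t=-e(t)=J_{t-1}-\alpha J_t$. For $t\ge0$ we have
\[
J_t=v_t\psi(s_t),\qquad a_t=v_t\psi'(s_t)=\frac{v_t}{1+\cosh s_t},
\]
and (\ref{update}) becomes
\begin{equation}\label{scalar}
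\Delta v_t=\alpha l_cd_t\psi(s_t),\qquad \Delta s_t=\alpha l_cd_ta_t .
\end{equation}
We prove by induction that
\begin{equation}\label{inv}
v_t\ge v_0,\quad s_t\ge s_0,\quad a_t\le1,\quad
0<\tfrac12(1-\alpha)J_{t-1}\le d_t\le(1-\alpha)J_t .
\end{equation}
This holds at $t=0$, where $a_0\le v_0/2$ and $d_0=(1-\alpha)J_0$. Suppose it holds at $t$. By (\ref{scalar}), $v$, $s$ and $J$ all increase in the next step. Since $\psi$ is concave on $[0,\infty)$ and $\psi\le1$,
\[
0<\Delta J_t\le\Delta v_t+a_t\Delta s_t\le2\alpha l_cd_t\le\tfrac12(1-\alpha)J_t .
\]
As $d_{t+1}=(1-\alpha)J_t-\alpha\Delta J_t$, the bounds on $d_{t+1}$ follow.

It remains to check that $v_{t+1}\le1+\cosh s_{t+1}$. If $v_t\le1$, then $\Delta v_t\le d_t\le J_t\le1$, so $v_{t+1}\le2$, which suffices. If $v_t>1$, note that $\Delta s_t\sinh s_t=v_t\Delta v_t$ by (\ref{psi}) and (\ref{scalar}). Convexity of $\cosh$ and $a_t\le1$ then give
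\[
1+\cosh s_{t+1}\ge1+\cosh s_t+v_t\Delta v_t\ge v_t+\Delta v_t=v_{t+1}.
\]
This proves (\ref{inv}).

Now $\|g_1\|=\psi(s_t)\le1$ and $\|g_3\|=a_t\le1$, so the run is admissible. Put $\kappa=\frac12\alpha(1-\alpha)l_c\psi^2(s_0)>0$. For $t\ge1$, (\ref{scalar}) and (\ref{inv}) give
\[
v_{t+1}\ge v_t+\kappa v_{t-1}\ge(1+\kappa)v_{t-1}.
\]
Thus $v_t\ge(1+\kappa)^{\lfloor t/2\rfloor}v_0$. Finally, $J_t\ge v_t\psi(s_0)$ and $d_t\ge\frac12(1-\alpha)J_{t-1}$.
\end{proof}

The cause of the divergence is that the critic moves $\hat J(t)$ toward the target $(\hat J(t-1)-r(t))/\alpha$. At a constant input with $r=0$, this target is the previous output enlarged by the factor $1/\alpha$. Smaller learning rates slow the growth but do not stop it. Conditions (\ref{rates}) do not detect it, because saturation of the hidden node keeps the gradients bounded.

\section{Discussion and Conclusions}

We have examined what the learning-rate conditions for ADHDP guarantee when all layers are adapted.

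\begin{itemize}
\item With the a priori weight bounds used in the original proof, the UUB property is immediate. The original Lyapunov inequality follows from one identity, without bounds on the state and without a general stability theorem.
\item Without these bounds the statement is false for every discount factor. For $\alpha<1$, the weights can diverge from any neighborhood of the optimum, with arbitrarily small learning rates and a plant at rest.
\item With leakage in an explicit range, the same learning-rate conditions give the UUB property with no a priori bound on the adapted weights.
\end{itemize}

The positive results concern the weights only. Leakage biases the weights toward zero, and we make no claim about the accuracy of the critic or the stability of the plant.

\end{document}
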